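\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[shortlabels]{enumitem}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\ec}{\epsilon_\circ}
\newcommand{\qhat}{\widehat{\mathfrak q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Testing with completely unknown operator]{Rate optimal testing in inverse problems with completely unknown operator}
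\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G10 (primary), 62C20, 60B20 (secondary)}
\keywords{Inverse problem, unknown singular vectors, minimax testing, signal detection, goodness-of-fit testing, adaptation, weak instruments}

\begin{document}

\begin{abstract}
We study signal detection and goodness-of-fit testing from observations $X=A\theta+\epsilon\xi$ and $Y=A+\sigma\Xi$ when neither the singular values nor the singular vectors of $A$ are known. For $N\times k$ matrices with an arbitrary profile of singular values we determine the minimax radius of testing. One test, which keeps its level for every operator, attains this radius for all profiles simultaneously. The upper and lower bounds agree up to constant factors in the noise levels if $N\ge 2k$, and up to a further factor of order $\sqrt{\log k}$ in $\sigma$ for all $N\ge k$. The radius has a phase transition in $\sigma$, at which it can jump by a power of the dimension. For mildly and severely ill-posed problems we obtain exact minimax rates with three regimes. In contrast to the diagonal model, the noise in the operator affects even the rate of signal detection.
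\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem statement}
We consider the observations
\begin{equation}\label{model}
X=A\theta+\epsilon\xi\qquad\text{and}\qquad Y=A+\sigma\Xi .
\end{equation}
Both the signal $\theta\in\R^k$ and the operator $A\in\R^{N\times k}$, $N\ge k$, are unknown. All entries of $\xi$ and $\Xi$ are independent standard Gaussian variables, and $\epsilon,\sigma>0$ are known. Operators on $\ell^2$ are treated in Section~\ref{secApp}. For a given vector $\tc$ we ask two questions.
\begin{enumerate}
\item How large must $\|\theta-\tc\|$ be for the hypothesis $\theta=\tc$ to be rejected reliably, if only the size of the singular values of $A$ is specified?
\item Can this radius be attained without any prior information on $A$?
\end{enumerate}

If both singular bases of $A$ are known, \eqref{model} splits into independent two-dimensional problems. This is the model with \emph{partially unknown operator} of \cite{CH}. Kroll \cite{Kroll} studied quadratic functionals and testing in that model, and found that $Y$ is not needed for signal detection ($\tc=0$). He left the general matrix case \eqref{model} as an open problem, motivated by instrumental and functional regression. We solve its testing part. Since no basis diagonalises the problem, a test has to learn from $Y$ in which directions of the data space it should look. The answer depends on whether this is possible.

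\subsection{Related work}
For a known operator with singular values $\alpha_j$, the squared radius of testing has order $\epsilon^2(\sum_j\alpha_j^{-4})^{1/2}$; see \cite{LLM,ISS}. Testing with noisy singular values and known singular vectors is the subject of \cite{MS17,Kroll,SJ}, and \cite{MS25} considers a finite dictionary of diagonal operators. The papers \cite{EK,HR} work in model \eqref{model}, but concern the estimation of $\theta$. In non-parametric instrumental regression, Breunig and Chen \cite{BC1,BC2} recover the known-operator rates for testing and for quadratic functionals. They take the number of instruments proportional to the sieve dimension, which corresponds to $N\asymp k$, and work in a regime where the sieve matrix can be estimated accurately.

Model \eqref{model} is also a Gaussian instrumental variable model with $N$ instruments and $k$ regressors. The tests of \cite{AR,Kl,Mo} keep their level for every $A$, and we borrow from \cite{Kl,Mo} the idea of conditioning on the part of the data that describes $A$. The optimality theory in \cite{AMS,AS,MiS} concerns one regressor. There the critical scale $\alpha_1^2\asymp\sigma^2\sqrt N$ is well known. We are not aware of an earlier minimax result for general $k$ and unequal singular values.

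Our lower bounds combine Gaussian designs, as in \cite{ITV}, with second moment calculations for spiked random matrices \cite{OMH,PWBM}. The transition that we find is related to the one in \cite{BBP}. The upper bound uses the method of stochastic characteristics from random matrix theory \cite{HL,vSW}, in a form whose constants depend neither on the dimensions nor on the spectrum.

\subsection{Organisation and main contributions of the paper}
Let $\alpha_1\ge\dots\ge\alpha_k>0$ be lower bounds for the singular values of $A$, and put
\[
\nu=N-k,\qquad S_q=\sum_{j=1}^k\alpha_j^{-q},\qquad
\sigma_\ast^{-2}=S_2+\sqrt{\nu S_4},\qquad \ec^2=\epsilon^2+\sigma^2\|\tc\|^2 .
\]
For $\sigma>\sigma_\ast$, the equation
\begin{equation}\label{defn}
\frac{\nu}{n}+\sum_{j=1}^k\frac{\sigma^2}{\alpha_j^2+n\sigma^2}=1
\end{equation}
has a unique positive solution $n=n(\sigma)$, and $\nu<n(\sigma)<N$. It counts the directions of the data space that $Y$ does not resolve. Define
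\begin{equation}\label{defR}
R(\sigma)=\sqrt{S_4}+
\begin{cases}
\nu\sigma^2\sqrt{S_8},&\sigma\le\sigma_\ast,\\[1mm]
\alpha_k^{-2}\sqrt{n(\sigma)},&\sigma>\sigma_\ast .
\end{cases}
\end{equation}
The first summand is already present for a known operator, and the second is the price for not knowing it. Our results say that $\ec^2R(\sigma)$ is the squared minimax radius, in the following sense.
\begin{itemize}
\item In Section~\ref{secMeth} we construct a test that does not depend on $\alpha$. It keeps its level for every $A$, and it has high power once $\|\theta-\tc\|^2\ge C\ec^2R(C\sigma)$ (Section~\ref{secUp}). There is no restriction on $\alpha$, $\tc$, $\epsilon$, $\sigma$ or $N\ge k$.
\item For $k\ge2$, no test has non-trivial power at squared distance $c\ec^2R(c\sigma/\sqrt\ell)$, even if $\alpha$ is known (Section~\ref{secLow}). Here $\ell<2$ if $N\ge2k$, and $\ell\le1+\log(k+1)$ always.
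\item The constants in the argument of $R$ cannot be moved in front of it. A change of $\sigma$ by a constant factor can change the squared radius by a factor of order $\sqrt k$ (Remark~\ref{remJump}).
\item In Section~\ref{secApp} we derive the minimax rates for ill-posed problems, without logarithmic gaps. Suppose, for instance, that the signal has Sobolev smoothness $p$, the degree of ill-posedness is $a$, and $k^b$ coordinates of the data are needed to see the first $k$ coordinates of the signal. Then the rate is
\begin{equation}\label{rate}
\Big(\ec^{\frac{8p}{4p+4a+1}}\vee(\ec\sigma)^{\frac{8p}{4p+8a+2b+1}}\Big)\wedge\ec^{\frac{8p}{4p+4a+b}} .
\end{equation}
For $\epsilon=\sigma$, the known-operator rate is attainable if and only if $b\le1\vee(2p+1/2)$.
\end{itemize}

\section{Methodology}\label{secMeth}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $A$ are $\lambda_1(A)\ge\dots\ge\lambda_k(A)$, and $A^+=(A^\top A)^{-1}A^\top$. A scalar added to a matrix stands for that multiple of the identity. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to constants that depend only on the error probability $\delta$, unless we say otherwise.

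\subsection{Two spectral test statistics}\label{subsTest}
As in \cite{Kroll}, we start by cloning $Y$. Let $\widetilde\Xi$ be an independent copy of $\Xi$, and set
\[
Z=X-(Y+\sigma\widetilde\Xi)\tc,\qquad \bar Y=Y-\sigma\widetilde\Xi,\qquad T=2\sigma^2,\qquad\bar\epsilon^2=\epsilon^2+T\|\tc\|^2 .
\]
Then $Z\sim\Nc(A(\theta-\tc),\bar\epsilon^2I)$ is independent of $\bar Y$, and the entries of $\bar Y-A$ are i.i.d.\ $\Nc(0,T)$.

Let $\hat z$ be the unique solution in $[0,\lambda_k(\bar Y)^2)$ of
\begin{equation}\label{defz}
z\,\big\{1+T\tr(\bar Y^\top\bar Y-z)^{-1}\big\}=T\nu .
\end{equation}
For a small constant $\eta=\eta(\delta)$, let $\hat\tau>0$ solve $T\tr(\bar Y\bar Y^\top+\tau)^{-1}=\eta/16$. Define
\[
W_1=\bar Y(\bar Y^\top\bar Y-\hat z)^{-2}\bar Y^\top,\qquad W_2=\hat\tau(\bar Y\bar Y^\top+\hat\tau)^{-1},
\]
with $W_2=I$ if $\hat\tau$ does not exist. With $\qhat_i=Z^\top W_iZ-\bar\epsilon^2\tr W_i$, our test is
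\[
\widehat\Delta=\mathbf 1\big\{\qhat_i>\sqrt{8/\delta}\;\bar\epsilon^2\|W_i\|_F\ \text{ for some }i\in\{1,2\}\big\}.
\]
It can be computed from one singular value decomposition.

The statistic $\qhat_1$ estimates the quadratic functional $\|\theta-\tc\|^2$. It is the centred squared norm of a ridge estimator with \emph{negative} parameter $-\hat z$. Corrections of this kind go back to \cite{Na}. Here the size of the correction depends on the whole spectrum of $\bar Y$, through an equation of the type studied in \cite{DSi}. The statistic $\qhat_2$ takes over when $\bar Y$ is too noisy to be inverted. It measures the energy of $Z$ in the unresolved directions.

\subsection{Minimax theory of testing}
Let
\[
\Ec(\alpha)=\{A\in\R^{N\times k}\colon\lambda_j(A)\ge\alpha_j\text{ for }j=1,\dots,k\}.
\]
This class contains no information on the singular vectors. For $r>0$ we put
\[
\Rc(r)=\inf_\Delta\Big\{\sup_{A\in\Ec(\alpha)}\Pb_{\tc,A}(\Delta=1)+\sup_{A\in\Ec(\alpha)}\ \sup_{\|\theta-\tc\|\ge r}\Pb_{\theta,A}(\Delta=0)\Big\},
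\]
where the infimum runs over all, possibly randomised, tests. We call $\varphi^2$ a \emph{minimax rate of testing} if for each $\delta\in(0,1)$ there are $c,C>0$ with $\Rc(C\varphi)\le\delta$ and $\Rc(c\varphi)\ge1-\delta$.

\section{Minimax upper bound}\label{secUp}

\begin{theorem}\label{thmUp}
For every $\delta\in(0,1)$ there are $\eta,C>0$, depending only on $\delta$, with the following properties.
\begin{enumerate}[(i)]
\item $\Pb_{\tc,A}(\widehat\Delta=1)\le\delta/2$ for every $A\in\R^{N\times k}$.
\item For every $\alpha$ and every $A\in\Ec(\alpha)$, we have $\Pb_{\theta,A}(\widehat\Delta=0)\le\delta/2$ whenever
\[
\|\theta-\tc\|^2\ge C\ec^2R(C\sigma).
\]
\end{enumerate}
Statement (ii) remains true if the mean of $Z$ is shifted by a deterministic vector $e$ with $\|e\|\le\alpha_k\|\theta-\tc\|/2$.
\end{theorem}

The last sentence will absorb the truncation error in Section~\ref{secApp}. The main work lies in the following proposition, which is proved in Appendix~\ref{appUp}. A perturbation argument in operator norm does not suffice for it, because $\|\bar Y-A\|$ can be much larger than $\lambda_k(A)$ even when $\sigma$ is far below $\sigma_\ast$. A superscript $A$ indicates that a quantity is computed from the singular values of $A$ instead of $\alpha$.

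\begin{proposition}\label{propUp}
Let $\delta,\omega\in(0,1)$ and $\eta\le\eta_0(\delta,\omega)$. Let $A$ have rank $k$, and let $g=Ah+e$ with $h\ne0$ and $\|e\|\le\lambda_k(A)\|h\|/2$. With probability at least $1-\delta/4$ the following holds.
\begin{enumerate}[(a)]
\item If $T\le\eta(\sigma_\ast^A)^2$, then
\[
\big|g^\top W_1g-\|A^+g\|^2\big|\le\omega\|A^+g\|^2\quad\text{and}\quad\|W_1\|_F\lesssim\sqrt{S_4^A}+\nu T\sqrt{S_8^A}.
\]
\item If $T>\eta(\sigma_\ast^A)^2$, then
\[
g^\top W_2g\ge\lambda_k(A)^2\|h\|^2/100\quad\text{and}\quad\|W_2\|_F^2\le2n^A(8\sigma/\sqrt\eta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmUp}]
Let $h=\theta-\tc$ and $g=\Eb Z$. Given $\bar Y$, the statistic $\qhat_i$ has mean $g^\top W_ig$ and variance
\begin{equation}\label{var}
2\bar\epsilon^4\|W_i\|_F^2+4\bar\epsilon^2\|W_ig\|^2\le2\bar\epsilon^4\|W_i\|_F^2+4\bar\epsilon^2\|W_i\|_F\,g^\top W_ig .
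\end{equation}
For $g=0$, Chebyshev's inequality gives (i). It also shows that the conditional probability of acceptance is at most $\delta/4$ if $g^\top W_ig\ge C\bar\epsilon^2\|W_i\|_F$ for some $i$. Put $\sigma'=8\sigma/\sqrt\eta$. Since $\bar\epsilon^2\le2\ec^2$, it remains to show that
\begin{equation}\label{ratio}
\max_{i=1,2}\frac{g^\top W_ig}{\|W_i\|_F}\gtrsim\frac{\|h\|^2}{R(\sigma')}
\end{equation}
with probability at least $1-\delta/4$.

We apply Proposition~\ref{propUp} with $\omega=1/2$. In case (a), $\|A^+g\|\ge\|h\|/2$ and $S_q^A\le S_q$. This proves \eqref{ratio} if $\sigma'\le\sigma_\ast$. If $\sigma'>\sigma_\ast$, we use in addition
\[
\nu T\sqrt{S_8^A}\le\alpha_k^{-2}\sqrt\nu\cdot T\sqrt{\nu S_4^A}\le\alpha_k^{-2}\sqrt{n(\sigma')} .
\]
In case (b) we have $\sigma'>\sigma_\ast^A\ge\sigma_\ast$ and $n^A(\sigma')\le n(\sigma')$, and \eqref{ratio} follows again. Finally, $R$ is non-decreasing, because $n$ is increasing and $\nu\sigma_\ast^2\sqrt{S_8}\le\alpha_k^{-2}\sqrt\nu$. Hence the two constants in (ii) may be taken equal.
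\end{proof}

Part (a) of the proposition with $e=0$, together with \eqref{var}, shows that below the critical noise level the quadratic functional can be estimated as soon as it can be detected.

\begin{corollary}\label{corQ}
Along any sequence of problems with $A\in\Ec(\alpha)$, $\sigma/\sigma_\ast\to0$ and $\|\theta-\tc\|^2/(\ec^2R(\sigma))\to\infty$, we have $\qhat_1/\|\theta-\tc\|^2\to1$ in probability.
\end{corollary}

\section{Minimax lower bounds}\label{secLow}

\begin{theorem}\label{thmLow}
Let $k\ge2$ and $\ell=1+\log\frac{N+1}{\nu+1}$. For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that for all $\alpha,\tc,\epsilon,\sigma$
\[
\Rc(r)\ge1-\delta\qquad\text{whenever}\qquad r^2\le c\,\ec^2R(c\sigma/\sqrt\ell).
\]
\end{theorem}

The theorem is assembled from four separate bounds, none of which contains a logarithm. Write $S_q(m)=\sum_{j>k-m}\alpha_j^{-q}$ for the sum over the $m$ weakest directions.

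\begin{proposition}\label{propLow}
Let $k\ge2$ and $1\le m\le k$. There are $c>0$ and $C_0\ge16$, depending only on $\delta$, such that $\Rc(r)\ge1-\delta$ for $r^2\le c\ec^2\rho$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\rho=\sqrt{S_4}$.
\item $\nu\ge C_0\vee16m$, and $\rho=\sqrt{\nu S_8(m)}\,\min\{\sqrt\nu\,\sigma^2,\,S_4(m)^{-1/2}\}$.
\item $\nu\ge C_0\vee16m$, $\nu\sigma^4S_4(m)\ge C_0$, and $\rho=\alpha_k^{-2}\sqrt\nu$.
\item $m\sigma^2\ge C_0\alpha_{k-m+1}^2$, and $\rho=\alpha_k^{-2}\sqrt m$.
\end{enumerate}
\end{proposition}

Bound (a) is the classical one. Bound (b) reflects the uncertainty about the range of $A$. In (c) and (d) the signal lies in the weakest singular direction, and this direction is concealed among stronger ones. The proofs are in Appendix~\ref{appLow}.

\begin{remark}\label{remJump}
If $\alpha_j\equiv1$ and $N\ge2k$, Theorems~\ref{thmUp} and~\ref{thmLow} give the minimax rate
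\[
\ec^2\min\{\sqrt k\,(1+N\sigma^2),\sqrt N\},
\]
which changes gradually with $\sigma$. For unequal singular values the change can be abrupt. Take $N=k$, $\alpha_1=\dots=\alpha_{k-1}=1$ and $\alpha_k=k^{-1/2}$. By Theorem~\ref{thmUp} and bounds (a) and (d), the rate is $k\ec^2$ for $\sigma^2\le c/k$, and $k^{3/2}\ec^2$ for $\sigma^2\ge C/k$. In the first case $Y$ reveals the weak direction. In the second, the test has to search all $k$ dimensions for it.
\end{remark}

\section{Application to ill-posed inverse problems}\label{secApp}

We now read \eqref{model} entrywise, with $\theta,\tc\in\ell^2$ and a bounded operator $A$ on $\ell^2$. Let $\alpha$ be a positive non-increasing sequence, $\Lambda=\diag(\alpha)$, and $\Pi_k$ the projection on the first $k$ coordinates. For $d>1$ and a non-decreasing sequence of integers $N_k$, let $\Ec$ be the class of operators with
\[
\|Ah\|\le d\|\Lambda h\|\quad\text{and}\quad\|\Pi_{N_k}A\Pi_kh\|\ge d^{-1}\|\Lambda\Pi_kh\|\qquad\text{for all }h\in\ell^2,\ k\ge1 .
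\]
This is the usual link condition, together with the requirement that $N_k$ coordinates of the data suffice to see $k$ coordinates of the signal. The diagonal members of $\Ec$ form the class used in \cite{Kroll}. As an example, let $\|Ah\|\asymp\|\Lambda h\|$ with $\alpha_j=j^{-a}$, and let $A$ map $\ell^2$ boundedly into the Sobolev space of order $s\in(0,a]$. Then $\|(I-\Pi_N)A\Pi_kh\|\lesssim N^{-s}k^a\|\Lambda\Pi_kh\|$, so one can take $N_k\asymp k^{a/s}$.

Let $\gamma$ be positive and non-decreasing with $\gamma_j\to\infty$. In this section $\Rc(r)$ is defined with the class $\Ec$, and with alternatives that also satisfy $\sum_j\gamma_j^2(\theta_j-\tc_j)^2\le L^2$. Constants may depend on everything except $\epsilon$ and $\sigma$.

\begin{assumption}\label{ass}
We have $N_k\ge4k$ for all $k$. There is $\vartheta\ge1$ such that for every $k\ge8$ some integer $m_k\in[4,k/2]$ satisfies, with $k'=k-m_k+1$,
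\[
\alpha_{k'}\le\vartheta\alpha_k,\qquad N_k\le\vartheta N_{k'},\qquad\sum_{j\le k}\alpha_j^{-2}\le\vartheta m_k\alpha_k^{-2}.
\]
\end{assumption}

One can take $m_k=\lfloor k/2\rfloor$ for polynomial sequences and $m_k=4$ for exponential ones.

\begin{theorem}\label{thmApp}
Let Assumption~\ref{ass} hold, fix $\tc\in\ell^2$, and put
\[
R_k=\alpha_k^{-2}\min\Big\{\sqrt{m_k}\,\big(1+\sigma^2N_k\alpha_k^{-2}\big),\sqrt{N_k}\Big\},\qquad
\varphi^2=\max_{k\ge8}\big(\ec^2R_k\wedge\gamma_k^{-2}\big).
\]
For every $\delta\in(0,1)$ there are $c,C>0$ such that $\Rc(C\varphi)\le\delta$ and $\Rc(c\varphi)\ge1-\delta$ whenever $\ec\le c$. The upper bound is attained by a test that keeps its level for every bounded operator.
\end{theorem}

The proof is in Appendix~\ref{appApp}, and Table~\ref{tab} lists the standard examples.

\begin{table}[ht]
\caption{Minimax rates of testing, with $l=|\log\ec|$. Mildly ill-posed means $\alpha_j=j^{-a}$ and $N_k\asymp k^b$, $b\ge1$. Severely ill-posed means $\alpha_j=\exp(-aj)$ and $N_k\asymp\exp(bk)$, $b>0$. The Sobolev class has $\gamma_j=j^p$, and the analytic class has $\gamma_j=\exp(pj)$.}\label{tab}
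\renewcommand{\arraystretch}{1.9}
\begin{tabular}{ll|c}
Operator&Signal&$\varphi^2$\\\hline
mildly ill-posed&Sobolev&formula \eqref{rate}\\
mildly ill-posed&analytic&$\ec^2\,l^{2a}\big\{(l^{1/2}\vee\sigma^2l^{2a+b+1/2})\wedge l^{b/2}\big\}$\\
severely ill-posed&Sobolev&$l^{-2p}$\\
severely ill-posed&analytic&$\big(\ec^{\frac{2p}{p+a}}\vee(\ec\sigma)^{\frac{4p}{2p+4a+b}}\big)\wedge\ec^{\frac{8p}{4p+4a+b}}$
\end{tabular}
\end{table}

\subsection{Signal detection}
For $\tc=0$ we have $\ec=\epsilon$, and $\sigma$ is unrestricted. If $b>1$, the rate \eqref{rate} passes through three zones as $\sigma$ grows.
\begin{enumerate}
\item It first equals $\epsilon^{8p/(4p+4a+1)}$, the rate for a known or a diagonal operator.
\item It then depends on the product $\epsilon\sigma$. In particular, it is not the maximum of a term in $\epsilon$ and a term in $\sigma$.
\item It finally equals $\epsilon^{8p/(4p+4a+b)}$, and $Y$ no longer improves it.
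\end{enumerate}
For $\epsilon=\sigma$ the rate is $\epsilon^{8p/(4p+4a+b')}$ with $b'=1\vee(b-(2p-1/2)_+)$.

\subsection{Goodness-of-fit testing}
For fixed $\tc\ne0$ we have $\ec\asymp\epsilon\vee\sigma$. Already for $b=1$, the noise in the operator contributes $\sigma^{8p/(4p+4a+1)}$. This is polynomially slower than the term $\sigma^2\vee\sigma^{2p/a}$ in the upper bound of \cite{Kroll} for diagonal operators.

\section{Conclusion and open questions}
The cost of unknown singular vectors in testing is described by the function \eqref{defR}. Up to the factors in Theorems~\ref{thmUp} and~\ref{thmLow}, not knowing the singular values adds nothing to it. The following points remain open.
\begin{itemize}
\item For nearly square matrices, the bounds differ by the factor $\sqrt\ell$ in $\sigma$. It comes from one harmonic sum in Appendix~\ref{appLow}, and we expect the upper bound to be the sharp one.
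\item Corollary~\ref{corQ} gives consistency, but not the minimax risk, for the quadratic functional.
\item In Section~\ref{secApp} the size of the truncated matrix depends on $\alpha$, $\gamma$ and $(N_k)$. We have not studied its adaptive choice.
\end{itemize}

\appendix

\section{General tools for lower bounds}

Call a random pair $(A',g)$, consisting of a matrix and a vector, \emph{hidden at level $\epsilon$} if the laws of $(g+\epsilon\xi,A'+\sigma\Xi)$ and $(\epsilon\xi,A'+\sigma\Xi)$ are within $\delta/2$ in total variation. Throughout, $G$ is an $n\times m$ matrix with i.i.d.\ $\Nc(0,1/n)$ entries, $m\le n$. By \cite[Theorem~II.13]{DS},
\begin{equation}\label{DS}
\Pb\Big(\max_j|\lambda_j(G)-1|>\sqrt{m/n}+s\Big)\le2\exp(-ns^2/2),\qquad s>0.
\end{equation}

\subsection{Two hidden pairs}
Let $u\in\R^m$ be a unit vector with deterministic $|u_j|$ and independent symmetric signs, independent of $G$. For $b_j>0$, $\kappa\in(0,1]$ and $E>0$, put
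\[
D=\diag(b_1,\dots,b_m),\qquad D_u=(I-(1-\kappa)uu^\top)D .
\]

\begin{lemma}\label{lemHid}
There is $c_0=c_0(\delta)\in(0,1/8)$ with the following properties.
\begin{enumerate}[(i)]
\item Let $V=\sum_ju_j^4$ and $E\le c_0\epsilon^2V^{-1/2}$. Suppose that $\kappa=1$, or that $D=b_1I$ and $b_1^2V\le c_0\sigma^2$. Then $(D_u,\sqrt E\,u)$ is hidden at level $\epsilon$.
\item Let $V=\sum_ju_j^4\min\{1,b_j^2/(n\sigma^2)\}^2$ and $E\le c_0\epsilon^2\min\{\sqrt n,V^{-1/2}\}$. Suppose that $\kappa=1$, or that $\max_jb_j^2\le n\sigma^2$ and $nV\le c_0$. Then $(GD_u,\sqrt E\,Gu)$ is hidden at level $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be a weighted sum of independent signs with variance at most $V$, and let $\zeta\sim\Nc(0,1)$. For $0\le yV\le1/4$,
\begin{equation}\label{rad}
\Eb\exp(sx+yx^2)\le\Eb\exp\big(V(s+\sqrt{2y}\,\zeta)^2/2\big)\le\exp(s^2V+2yV).
\end{equation}
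Let $u'$ be an independent copy of $u$.

(i) The likelihood ratio of the mixture with respect to the law of $(\epsilon\xi,D+\sigma\Xi)$ has second moment
\[
\Eb\exp\big(Ex/\epsilon^2+(1-\kappa)^2b_1^2x^2/\sigma^2\big),\qquad x=\langle u,u'\rangle .
\]
By \eqref{rad} this is at most $\exp(3c_0)$. The same holds with $E=0$. The triangle inequality gives the claim for small $c_0$.

(ii) Given $u$, the $n$ rows of the observation are i.i.d.\ centred Gaussian vectors. Let $\mathbf Q_E$ be the law under which they have the diagonal covariance matrix $\diag(\epsilon^2+E/n,\ \sigma^2+D^2/n)$. After standardising by this matrix, their true covariance is $I+M_u$, where
\[
M_u=\begin{pmatrix}0&tw^\top\\tw&-\beta ww^\top\end{pmatrix},\quad w=(n\sigma^2+D^2)^{-1/2}Du,\quad t^2=\frac{\kappa^2E}{n\epsilon^2+E},\quad\beta=1-\kappa^2 .
\]
The largest eigenvalue of $M_u$ is at most $t\|w\|<1$. A Gaussian integral therefore shows that the likelihood ratio with respect to $\mathbf Q_E$ has second moment $\Eb\det(I-M_uM_{u'})^{-n/2}$. As $M_u$ has rank at most two, we find with $x=\langle w,w'\rangle$ that
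\[
\det(I-M_uM_{u'})=\big(1-(t^2+\beta)x\big)\big(1-(t^2-\beta)x\big).
\]
We have $(t^2+\beta)|x|\le1/2$. Indeed, if $\kappa=1$ then $t^2\le c_0$ and $|x|\le1$, and otherwise $t^2+\beta\le1$ and $|x|\le1/2$. Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, the second moment is at most
\[
\Eb\exp\big(nt^2x+n(t^4+\beta^2)x^2\big)\le\exp(5c_0).
\]
Here we used \eqref{rad} and $nt^2\le E/\epsilon^2$. The same bound holds with $E=0$. Finally, the Kullback--Leibler divergence of $\mathbf Q_E$ from $\mathbf Q_0$ is at most $E^2/(4n\epsilon^4)\le c_0^2/4$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\subsection{Reduction of goodness-of-fit testing to signal detection}

\begin{lemma}\label{lemRed}
Let $v$ satisfy $\langle v,\tc\rangle=\|v\|^2$, and put $\epsilon_v^2=\epsilon^2+\sigma^2\|v\|^2$ and $t=\sigma^2/\epsilon_v^2$. Let $(A',g)$ be hidden at level $\epsilon_v$. Let $A_0=F+U_1A'U_2^\top$, where $F,U_1,U_2$ are deterministic, $U_1$ and $U_2$ have orthonormal columns, and $U_2^\top v=U_2^\top\tc=0$. Let $h\perp v$ be a random vector with $A_0h=U_1g$, and put
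\[
A_1=A_0-tU_1gv^\top .
\]
Suppose that, with probability at least $1-\delta/4$, the pair $(\tc,A_0)$ belongs to the null hypothesis and $(\tc+h,A_1)$ belongs to the alternative with radius $r$. Then $\Rc(r)\ge1-\delta$.
\end{lemma}

\begin{proof}
We have $A_1(\tc+h)=F\tc+(1-t\|v\|^2)U_1g$. After subtracting known terms, rotating, and discarding pure noise, the data under $(\tc+h,A_1)$ consist of
\[
A'+\sigma\Xi,\qquad(1-t\|v\|^2)g+\epsilon\xi,\qquad-t\|v\|g+\sigma\xi',
\]
with independent noises. Under $(\tc,A_0)$ the same holds with $g$ replaced by $0$. Since $(1-t\|v\|^2)^2/\epsilon^2+t^2\|v\|^2/\sigma^2=\epsilon_v^{-2}$, the last two vectors reduce by sufficiency to $g+\epsilon_v\xi$. The two mixtures are thus within $\delta/2$ in total variation. The exceptional event costs at most $\delta/4$ under each of them.
\end{proof}

\section{Proof of Proposition~\ref{propUp}}\label{appUp}

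We drop the superscript $A$ and write $\lambda_k=\lambda_k(A)$. In this appendix $C$ is an absolute constant.

\subsection{The resolvent along a characteristic}
Let $B_t$ be an $N\times k$ matrix of independent Brownian motions and $Y_t=A+B_t$, so that we may take $\bar Y=Y_T$. For an adapted differentiable process $z_t$ below the spectrum of $Y_t^\top Y_t$, put
\[
Q=(Y^\top Y-z)^{-1},\qquad p_q=\tr Q^q ,
\]
where the time index is suppressed. For matrices $M$ of the appropriate sizes,
\[
\dd B^\top M\,\dd B=\tr(M)I\,\dd t,\quad\dd B\,M\,\dd B^\top=\tr(M)I\,\dd t,\quad\dd B\,M\,\dd B=M^\top\dd t .
\]
Let $\dd H=\dd B^\top Y+Y^\top\dd B$. Then $\dd(Y^\top Y)=\dd H+N\,\dd t$ and
\[
\dd H\,Q\,\dd H=\{2Y^\top YQ+k+zp_1+p_1Y^\top Y\}\,\dd t .
\]
With $Y^\top Y=Q^{-1}+z$, It\^o's formula gives
\begin{equation}\label{ito}
\dd Q=-Q\,\dd H\,Q+\big\{p_1Q+2Q^2+2zQ^3+(\dot z-\nu+2zp_1)Q^2\big\}\dd t .
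\end{equation}
This identity does not require $N\ge k$. We remove the last term by letting $z$ solve, pathwise,
\begin{equation}\label{char}
\dot z=\nu-2zp_1 .
\end{equation}
The solution exists as long as $p_1$ stays bounded, which the stopping times below ensure.

\subsection{Proof of (a)}
Start \eqref{char} at $z_0=0$. Then $0\le z_t\le T\nu$ for $t\le T$, and $p_q=S_{2q}$ at time zero.

\emph{Step 1: the traces.} Apply \eqref{ito} with $z+\zeta$ in place of $z$, for a small constant $\zeta$, and write $p_q(\zeta)$ for the corresponding traces. The drift of $p_1(\zeta)=\sum_{q\ge1}\zeta^{q-1}p_q$ is
\[
p_1(\zeta)^2+2p_2(\zeta)+2(z+\zeta)p_3(\zeta)+2\big\{\zeta p_1(\zeta)+z(p_1(\zeta)-p_1)\big\}p_2(\zeta).
\]
Compare coefficients of $\zeta^{q-1}$. The drift of $p_q$ is a combination, with non-negative coefficients depending only on $q$, of the terms
\[
p_{q+1},\qquad zp_{q+2},\qquad p_ip_j\ \ (i+j=q+1,\ i,j\ge1),\qquad zp_ip_j\ \ (i+j=q+2,\ i,j\ge2).
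\]
The sequence $p_q$ is log-convex and submultiplicative. Hence
\begin{equation}\label{driftp}
\text{drift of }p_q\le C(p_1+zp_2)\,p_q,\qquad q\in\{1,2,4\}.
\end{equation}

\emph{Step 2: the signal.} Rescale $g$ so that $\|A^+g\|=1$. Then $\|h\|\le2$ and $\|e\|\le\lambda_k$. Put
\[
x=QY^\top g,\qquad f=g-Yx,\qquad w=\langle g,f\rangle .
\]
We have $x_0=A^+g$ and $w_0\le\|e\|^2\le\lambda_k^2$. From $Y^\top f=-zx$ we get $\|f\|^2=w+z\|x\|^2$. By \eqref{ito}, $\dd Q\,\dd B^\top=-(Q+p_1)QY^\top\dd t$, and therefore
\begin{equation}\label{dx}
\dd x=Q\,\dd B^\top f-QY^\top\dd B\,x+(Q+2zQ^2)x\,\dd t .
\end{equation}
This gives $g^\top\dd B\,\dd x=(p_1w-\|x\|^2)\,\dd t$. Since $w=\|g\|^2-g^\top Yx$, it follows that
\begin{equation}\label{dw}
\dd w=-2f^\top\dd B\,x-(p_1w+2z\,x^\top Qx)\,\dd t .
\end{equation}

\emph{Step 3: stopping.} Let $K\ge2$ and $\bar w=K(\lambda_k^2+T+T\nu)$. Let $\varrho$ be the minimum of $T$ and the first time at which one of the equalities
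\[
p_q=KS_{2q}\ \ (q\in\{1,2,4\}),\qquad w=\bar w,\qquad\|x-x_0\|=\omega/10
\]
holds. Put $\varsigma=2K\eta$ and $P=KS_4$, and assume $\varsigma\le1$. The hypothesis of (a) implies $TS_2\le\eta$ and $T^2\nu S_4\le\eta^2$. Up to time $\varrho$ we thus have
\begin{equation}\label{stop}
T(p_1+zp_2)\le\varsigma,\qquad TzP\le\varsigma,\qquad\|x\|\le2,\qquad\|f\|^2\le3\bar w .
\end{equation}
We bound the probability of each cause of stopping.

By \eqref{driftp}, $\exp(-C\varsigma t/T)p_q$ is a supermartingale up to $\varrho$. So $p_q=KS_{2q}$ at time $\varrho$ has probability at most $C/K$.

By \eqref{dw}, $w_t\exp(\int_0^tp_1)\le\bar w/2+M_t$ for a martingale $M$ with $M_0=0$ and $\Eb M_\varrho^2\le CT\bar w$. So $\Pb(w_\varrho=\bar w)\le CT/\bar w\le C/K$.

The drift in \eqref{dx} has norm at most $4\varsigma/T$. The martingale part has total quadratic variation at most
\[
T\sup_{t\le\varrho}\big\{2p_2\|f\|^2+2(p_1+zp_2)\|x\|^2\big\}\le6TP\bar w+8\varsigma\le CK^2\eta ,
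\]
where we used $TS_4\lambda_k^2\le TS_2$ and $T^2S_4\le(TS_2)^2$. So $\Pb(\|x_\varrho-x_0\|=\omega/10)\le CK^2\eta/\omega^2$.

Altogether, $\Pb(\varrho<T)\le C/K+CK^2\eta/\omega^2$. On $\{\varrho=T\}$, the matrix $W=Y_TQ_T^2Y_T^\top$ satisfies
\begin{equation}\label{W}
\big|(g^\top Wg)^{1/2}-1\big|\le\frac{\omega}{10},\qquad\|W\|_F=\|Q_T+z_TQ_T^2\|_F\le\sqrt K\big(\sqrt{S_4}+T\nu\sqrt{S_8}\big).
\end{equation}

\emph{Step 4: from $z_T$ to $\hat z$.} The value $z_T$ depends on the unobserved path. We show that it nearly solves \eqref{defz}. Let $\psi=z(1+tp_1)-t\nu$. Then $\psi_0=0$, and \eqref{ito} and \eqref{char} give
\[
\dd\psi=\{-p_1\psi+2tz(p_2+zp_3)\}\,\dd t-2tz\tr(Q^2Y^\top\dd B).
\]
Up to time $\varrho$ we have $\|Q\|^2\le p_2\le P$. By \eqref{stop},
\[
2tz(p_2+zp_3)\le\frac{2\varsigma^2}{T\sqrt P},\qquad\frac{\dd\langle\psi\rangle}{\dd t}=4t^2z^2(p_3+zp_4)\le\frac{4\varsigma^3}{TP}.
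\]
The drift of $\psi^2$ is therefore at most $\psi^2/T+8\varsigma^3/(TP)$. Gronwall's lemma yields $\Eb\psi_\varrho^2\le C\varsigma^3/P$. Outside an event of probability $C\varsigma^3/\omega^2$, we thus have $|\psi_\varrho|\le\omega/(10\sqrt P)$.

The left-hand side of \eqref{defz} has derivative at least one in $z$. If also $\varrho=T$, it follows that
\[
|\hat z-z_T|\le|\psi_T|\le\tfrac{\omega}{10}\big(\lambda_k(\bar Y)^2-z_T\big).
\]
Consequently $(1+\omega/10)^{-2}W\preceq W_1\preceq(1-\omega/10)^{-2}W$. Together with \eqref{W} this proves (a), if we choose first $K=K(\delta)$ large and then $\eta_0$ small.\qed

\subsection{Proof of (b)}
We first show the following comparison. Let $M\succeq0$ be deterministic and non-zero, and let $\tau_0>0$ satisfy $T\tr(AA^\top+\tau_0)^{-1}\le\eta\le1/6$. Then, with probability at least $1-C\sqrt\eta$,
\begin{equation}\label{comp}
\frac14\le\frac{\tr\{M(\bar Y\bar Y^\top+\tau_0)^{-1}\}}{\tr\{M(AA^\top+\tau_0)^{-1}\}}\le2 .
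\end{equation}

Apply \eqref{ito} and \eqref{char} to $Y^\top$, with $z=-\tau$ and with $-\nu$ in place of $\nu$. Now $Q=(YY^\top+\tau)^{-1}$ and $\dot\tau=\nu-2\tau p_1$. The kernel of $YY^\top$ has dimension at least $\nu$, so $\tau p_1\ge\nu$ and $-2\tau p_1\le\dot\tau\le0$. The drift $p_1Q+2Q^2-2\tau Q^3$ of $Q$ lies between $0$ and $3p_1Q$. The process $y=\tr(MQ)$ has quadratic variation rate
\[
4\|QMQY\|_F^2\le4\|Q\|\,\|Q^{1/2}MQ^{1/2}\|_F^2\,\|Q^{1/2}Y\|^2\le4p_1y^2 .
\]
Hence $\log y$ has drift in $[-2p_1,3p_1]$ and quadratic variation rate at most $4p_1$. Let $\varrho$ be the minimum of $T$ and the first time at which $p_1$ has doubled. Then $\Eb|\log(y_\varrho/y_0)|\le6\eta+\sqrt{8\eta}$. Use this for the identity matrix and for $M$. With probability at least $1-C\sqrt\eta$ we get $\varrho=T$ and $y_T/y_0\in[1/2,2]$. On this event $\tau_0/2\le\tau_0\exp(-4\eta)\le\tau_T\le\tau_0$, which proves \eqref{comp}.

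Now let $\Phi(\tau)=T\tr(AA^\top+\tau)^{-1}$. Under the hypothesis of (b) we have $\Phi(0+)>\eta$, so there are $\tau_1<\tau_2$ with $\Phi(\tau_1)=\eta/4$ and $\Phi(\tau_2)=\eta/32$. Moreover, $\lambda_k^2<\tau_1$. Otherwise we would have $TS_2\le2\Phi(\tau_1)=\eta/2$ and $T^2\nu S_4\le(T\nu/\tau_1)\,TS_2\le\eta^2/8$, contradicting $T>\eta\sigma_\ast^2$.

Apply \eqref{comp} with $M=I$ at $\tau_1$ and $\tau_2$, and with $M=gg^\top$ at $\tau_1$. For small $\eta$, all three bounds hold with probability at least $1-\delta/4$. The first two show that $\hat\tau$ exists and lies in $[\tau_1,\tau_2]$. By \eqref{defn}, $\tau_2=(32T/\eta)\,n(8\sigma/\sqrt\eta)$. Therefore
\[
\|W_2\|_F^2\le\tr W_2=\frac{\hat\tau\eta}{16T}\le2n(8\sigma/\sqrt\eta).
\]
The matrix $\tau(\bar Y\bar Y^\top+\tau)^{-1}$ increases with $\tau$. With $J=\{\tau_1(AA^\top+\tau_1)^{-1}\}^{1/2}$, the third bound thus gives $g^\top W_2g\ge\|Jg\|^2/4$. Since $\lambda_k^2<\tau_1$,
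\[
\|Jg\|\ge\|JAh\|-\|e\|\ge(2^{-1/2}-2^{-1})\lambda_k\|h\|\ge\lambda_k\|h\|/5 .
\]
This proves (b).\qed

\section{Proofs of Section~\ref{secLow}}\label{appLow}

\subsection{Proof of Proposition~\ref{propLow}}
In case (a) set $m=k$. In all cases we replace $m$ by $m\wedge(k-1)$. This reduces $m$ and the sums $S_q(m)$ by a factor of at most two. Put $a_j=\alpha_{k-m+j}$ for $j\le m$. After a rotation, $\tc$ is a multiple of the first coordinate vector.

In each case we construct from Lemma~\ref{lemHid} a pair $(A',g)$ that is hidden at level $\ec$. It satisfies $g=A'h'$ for
\[
h'=\sqrt E\,\kappa^{-1}D^{-1}u,\qquad\|h'\|^2=E\kappa^{-2}\sum_ju_j^2b_j^{-2}.
\]
We always take the largest $E$ allowed by the lemma, and we shall have $\lambda_j(D_u)\ge2\sqrt2\,a_j$. In part (ii) of the lemma we take $n=\nu$. By \eqref{DS}, if $C_0$ is large, then $\lambda_j(A')\ge\sqrt2\,a_j$ and $\|g\|\le2\sqrt E$ with probability at least $1-\delta/4$.

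Let $A_0=\diag(MI_{k-m},A')$, padded with zero rows, where $M$ is a large number. Apply Lemma~\ref{lemRed} with $h=(0,h')$ and $v=\tc$. On the above event, $A_1$ equals $A_0$ multiplied from the left by a matrix within distance $2t\|\tc\|\sqrt E/M$ of the identity. For large $M$, both $A_0$ and $A_1$ therefore belong to $\Ec(\alpha)$, and $\Rc(\|h'\|)\ge1-\delta$. It remains to choose the parameters so that $\|h'\|^2\gtrsim\ec^2\rho$. Write $s_q=\sum_jb_j^{-q}$.

\emph{Case (a).} Use part (i) with $\kappa=1$, $b_j=4a_j$ and $u_j^2=b_j^{-2}/s_2$. Then $\|h'\|^2=c_0\ec^2\sqrt{s_4}$.

\emph{Case (b).} Use part (ii) with $\kappa=1$, $b_j=4a_j$ and $u_j^2=b_j^{-6}/s_6$. Then $V^{-1/2}\ge\nu\sigma^2s_6/\sqrt{s_8}$. Since $s_6\le\sqrt{s_4s_8}$,
\[
\|h'\|^2=Es_8/s_6\ge c_0\ec^2\sqrt{\nu s_8}\,\min\{\sqrt\nu\,\sigma^2,s_4^{-1/2}\}.
\]

\emph{Case (c).} If $\nu\sigma^4\alpha_k^{-4}\ge1$, the claim is (b) with $m=1$, so assume the contrary. The indices with $16a_j^2>\nu\sigma^2$ contribute at most $256m/\nu\le16$ to $\nu\sigma^4S_4(m)$. We remove them by decreasing $m$, after which
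\[
16a_1^2\le\nu\sigma^2,\qquad\nu\sigma^4\sum_{j<m}a_j^{-4}\ge C_0/2-17 .
\]
Use part (ii) with
\[
b_1=4a_1,\qquad b_j=4a_{j-1}\ \ (j\ge2),\qquad u_j^2=b_j^{-4}/s_4,\qquad\kappa=4\alpha_k\|D^{-1}u\|\le1 .
\]
Then $\nu V=1/(\nu\sigma^4s_4)\le c_0$ for large $C_0$. Hence $E=c_0\ec^2\sqrt\nu$ and $\|h'\|^2=E/(16\alpha_k^2)$. As $D_u-D$ has rank at most one, $\lambda_j(D_u)\ge b_{j+1}=4a_j$ for $j<m$. The smallest singular value is controlled by
\[
\|D_u^{-1}\|^2\le\|D^{-1}\|^2+\kappa^{-2}\|D^{-1}u\|^2\le1/(8\alpha_k^2).
\]

\emph{Case (d).} Use part (i) with $D=4a_1I$, $u_j^2=1/m$ and $\kappa=\alpha_k/a_1$. Its condition holds for large $C_0$. The singular values of $D_u$ are $4a_1,\dots,4a_1,4\alpha_k$, and $\|h'\|^2=c_0\ec^2\sqrt m/(16\alpha_k^2)$.\qed

\subsection{Proof of Theorem~\ref{thmLow}}
Put $s=c\sigma/\sqrt\ell$ with $c\le1$, $\mu_i=\alpha_{k+1-i}^2$ and $m_1=k\wedge\lfloor\nu/16\rfloor$. We show that $R(s)$ is at most a constant times the largest $\rho$ available in Proposition~\ref{propLow}. The term $\sqrt{S_4}$ is covered by (a).

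\emph{Case 1: $s\le\sigma_\ast$.} If $\nu<C_0$, then $\nu s^2\sqrt{S_8}\le\nu s^2S_2\sqrt{S_4}\le C_0\sqrt{S_4}$. Otherwise (b) gives $\rho\ge\nu s^2\sqrt{S_8(m_1)}$, because $s^2\sqrt{\nu S_4}\le1$. For $i>m_1$ we have $\mu_i\ge i/S_2\ge\nu s^2/16$. These indices therefore contribute at most $16\sqrt{S_4}$ to $\nu s^2\sqrt{S_8}$.

\emph{Case 2: $s>\sigma_\ast$.} Let $m_0$ be the largest $i$ with $C_0\mu_i\le i\sigma^2$, or zero if there is none, and let $m=m_0\vee m_1$. Every $i>m$ satisfies $i\ge(\nu+1)/16$ and $s^2/\mu_i\le C_0c^2/(\ell i)$. Over $m<i\le k$ we have $\sum i^{-1}\le4\ell$ and $\sum i^{-2}\le32/(\nu+1)$. So for small $c$,
\begin{equation}\label{tail}
s^2\sum_{i>m}\mu_i^{-1}+s^2\Big(\nu\sum_{i>m}\mu_i^{-2}\Big)^{1/2}\le10\,C_0c^2\le\frac12 .
\end{equation}
By \eqref{defn}, this implies $n(s)\le2(\nu+m)$.

If $\nu<C_0$ or $m_0>\nu/16$, then $n(s)\lesssim1+m_0$, and (a) and (d) suffice. Otherwise $m=m_1$ and $n(s)\le3\nu$. From $s>\sigma_\ast$, \eqref{tail} and $S_2(m)\le\sqrt{\nu S_4(m)}$ we obtain $s^2\sqrt{\nu S_4(m)}\ge1/4$. Thus $\nu\sigma^4S_4(m)\ge1/(16c^4)\ge C_0$ for small $c$, and (c) applies.\qed

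\section{Proofs of Section~\ref{secApp}}\label{appApp}

Since $R_k\le\alpha_k^{-2}\sqrt{N_k}$, we have $\varphi\to0$ as $\ec\to0$, uniformly in $\sigma$.

\subsection{Upper bound in Theorem~\ref{thmApp}}
Let $k$ be the largest index with $\gamma_k^{-2}>\varphi^2$. For small $\ec$ we have $k\ge8$, and then $\ec^2R_k\le\varphi^2$ and $\gamma_{k+1}^{-2}\le\varphi^2$. Form $Z$ and $\bar Y$ as in Subsection~\ref{subsTest}, using the whole sequence $\tc$. The series defining the entries of $Z$ converge almost surely. Apply $\widehat\Delta$ to the first $N_k$ entries of $Z$ and the upper left $N_k\times k$ block of $\bar Y$. The proof of Theorem~\ref{thmUp} uses only the joint law of these two objects, so the theorem applies. In particular, the level is at most $\delta/2$ for every operator.

For $A\in\Ec$, the singular values of the block are at least $\alpha_j/d$. With $h=\theta-\tc$, the mean of the truncated $Z$ is $\Pi_{N_k}A\Pi_kh+e$, where
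\[
\|e\|\le d\alpha_k\|h-\Pi_kh\|\le d\alpha_kL\varphi .
\]
If $\|h\|\ge C\varphi$ with $C$ large, then $\|\Pi_kh\|\ge C\varphi/2$ and $\|e\|\le\alpha_k\|\Pi_kh\|/(2d)$. Assumption~\ref{ass} gives $S_q\asymp m_k\alpha_k^{-q}$ for $q\in\{2,4,8\}$ and $\nu\asymp N_k$. Hence $\sigma_\ast^2\asymp\alpha_k^2/\sqrt{m_kN_k}$, and $n(\cdot)\asymp N_k$. In both cases of \eqref{defR}, the value of $R$ at a constant multiple of $\sigma$ is therefore of order $R_k$. Theorem~\ref{thmUp} yields the claim.\qed

\subsection{Lower bound in Theorem~\ref{thmApp}}
Let $k_0$ be a large constant. There is $k\ge k_0$ with $\ec^2R_k\wedge\gamma_k^{-2}\gtrsim\varphi^2$. Indeed, if the maximum defining $\varphi^2$ is attained below $k_0$, then $\varphi^2\lesssim\ec^2$ and $k=k_0$ will do.

Fix a truncation $v=\Pi_{j_0}\tc$ with $\|v\|\ge\|\tc\|/2$, so that $\epsilon_v\asymp\ec$. Fix $\omega>0$ with $1-2\omega\ge1/d$. Put
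\[
n=\lceil N_{k'}/2\rceil\asymp N_k,\qquad m=(m_k-3)\wedge\lfloor\omega^2n/4\rfloor\asymp m_k .
\]
Choose an $m$-dimensional space of sequences supported in $\{k',\dots,k\}$ and orthogonal to $\Lambda\tc$, $\Lambda v$ and $\Lambda^{-1}v$. Let the columns of $O$ be an orthonormal basis of this space for which $D^2=O^\top\Lambda^2O$ is diagonal. Then $b_j\in[\alpha_k,\vartheta\alpha_k]$.

Let $\iota$ be the isometry of $\ell^2$ that moves coordinate $j$ to coordinate $2j$, and let $U_1$ embed $\R^n$ into the first $n$ odd coordinates. With $u_j^2=1/m$ and $E=c\alpha_k^2\varphi^2$, define
\[
A_0=\iota(I-OO^\top)\Lambda+U_1GO^\top\Lambda,\qquad h=\sqrt E\,\Lambda^{-1}Ou,\qquad g=\sqrt E\,Gu .
\]
This has the form required in Lemma~\ref{lemRed}, with $A'=GD$ and $U_2=\Lambda OD^{-1}$. In Lemma~\ref{lemHid}(ii) we have $\min\{\sqrt n,V^{-1/2}\}\asymp\alpha_k^2R_k$. So for small $c$ the pair $(GD,g)$ is hidden at level $\epsilon_v$. Furthermore,
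\[
\|h\|^2\ge c\vartheta^{-2}\varphi^2,\qquad\sum_j\gamma_j^2h_j^2\le c\gamma_k^2\varphi^2\le L^2 .
\]

It remains to check that $A_0,A_1\in\Ec$. By \eqref{DS}, if $k_0$ is large, all singular values of $G$ lie in $[1-\omega,1+\omega]$ with probability at least $1-\delta/4$. On this event,
\[
(1-\omega)\|\Lambda f\|\le\|A_0f\|\le(1+\omega)\|\Lambda f\|\qquad\text{for all }f\in\ell^2 .
\]
The sequence $A_0\Pi_jf$ is supported in the first $2j$ coordinates if $j<k'$, and in the first $\max\{2j,2k,N_{k'}\}$ coordinates otherwise. As $N_{k'}\ge4k'>2k$, these numbers are at most $N_j$. Finally, $A_1=A_0$ if $v=0$. If $v\ne0$, then
\[
\|(A_1-A_0)f\|\le2\sqrt E\,\|v\|^{-2}\|\Lambda^{-1}v\|\,\|\Lambda f\|\le\omega\|\Lambda f\|
\]
once $\varphi$ is small. Both operators thus belong to $\Ec$, and Lemma~\ref{lemRed} completes the proof.\qed

\subsection{Calculation of rates}
In the mildly and the severely ill-posed case, respectively,
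\begin{align*}
R_k&\asymp\big(k^{2a+1/2}\vee\sigma^2k^{4a+b+1/2}\big)\wedge k^{2a+b/2},\\
R_k&\asymp\big(\exp(2ak)\vee\sigma^2\exp((4a+b)k)\big)\wedge\exp((2a+b/2)k).
\end{align*}
Each of the three terms increases with $k$. We may therefore multiply each by $\ec^2$, balance it with $\gamma_k^{-2}$, and combine the results by the same maximum and minimum. This gives the first and last rows of Table~\ref{tab}. In the other two rows the balancing index is of order $|\log\ec|$.

\end{document}
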